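# Memorizing unpaired samples with flows takes time log log N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the time that a flow with $1$-Lipschitz velocity needs to carry $N$ samples of a base measure exactly onto $N$ independent samples of a target measure, when the pairing is free. In every dimension $d\ge2$, and for all laws obtained from the uniform measure on a cube by a Lipschitz flow, this time is of order $\log\log N$. With a prescribed pairing it is of order $\log N$. The lower bound comes from a law of robustness for arbitrary maps, which holds even when the two laws coincide. The flow attaining the upper bound also generalizes: its total variation error is at most $N^{-1/d}$, up to logarithmic factors. In particular, two random samples of a cube are bi-Lipschitz equivalent with polylogarithmic distortion, and only the exponent can be improved.

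**Keywords:** Generative flows, unlabeled interpolation, minimal control time, random matching, bi-Lipschitz maps, total variation.

## 1. Introduction

A flow-based generative model draws a point from a base measure $\mu_{\rm B}$ on $\mathbb R^d$ and moves it along an equation $\dot x=f_t(x)$. The resulting map $\Phi$ should push $\mu_{\rm B}$ close to a target $\mu_\star$ that is known only through data. The finite version of this task is to steer a sample $X=\{X_1,\dots,X_N\}$ of $\mu_{\rm B}$ onto a sample $Y=\{Y_1,\dots,Y_N\}$ of $\mu_\star$, with any pairing. If $\Phi(X)=Y$, and $\mu_{\rm B}^N,\mu_\star^N$ are the empirical measures, then

$$W_p(\Phi_\#\mu_{\rm B},\mu_\star)\le \operatorname{Lip}(\Phi)\,W_p(\mu_{\rm B},\mu_{\rm B}^N)+W_p(\mu_\star^N,\mu_\star).\tag{1}$$

The sampling errors on the right are about $N^{-1/d}$. Memorizing the data therefore implies learning the law whenever $\operatorname{Lip}(\Phi)$ is well below $N^{1/d}$.

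Álvarez-López, Cheng, Zhang and Li [1] build on this mechanism. They prove that unlabeled interpolation with Lipschitz bounds independent of $N$ is equivalent to quantitative Wasserstein universality [1, Thm. 3.8]. They also show that Lipschitz constants must diverge when the target law is out of reach [1, Rem. 3.5].

In their equivalence, the targets are the images of the base points under a reference flow. Actual data are independent of the base sample, and then it is unclear whether any interpolant makes (1) useful. The closest pair in $X$ is at distance about $N^{-2/d}$, while the points of $Y$ near any prescribed location are about $N^{-1/d}$ apart. A matching that stays as close as possible to a fixed transport map thus has Lipschitz constant about $N^{1/d}$, exactly where (1) becomes void. This leaves the following problem.

*How large a Lipschitz constant, and how long a time, does a flow need to interpolate two independent samples? Can it do so and still learn the law?*

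*Related work. Interpolation by flows.* Interpolation of labeled data by neural ODEs, and its cost in depth and width, are studied in [2, 3, 4]. Bubeck and Sellke [5] prove a lower bound on the Lipschitz constant of parametric models that fit noisy labels. Our lower bound involves neither labels nor a parameter count.

*Random matching.* The classical theory minimizes displacements [6, 7, 8, 9]. The least distortion of a matching between random point sets is the subject of a recent preprint of Benjamini, Braverman, Tzalik and Zakharov [10], which has priority for the metric question. We have not had access to its full text, so we cannot compare statements, and we use nothing from it.

*Lipschitz maps of discrete sets.* Lipschitz embeddings of random sequences and fields are constructed in [11, 12]. Bijections from subsets of $\mathbb Z^d$ onto a grid can require unbounded Lipschitz constants [13], and polylogarithmic constants suffice for random subsets [14]. Bi-Lipschitz extension from separated nets is studied in [15]. These results concern separated sets or coarse geometry. Our difficulty comes from the clusters that a sample contains at all scales between $N^{-2/d}$ and $N^{-1/d}$.

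*Our contributions.* For $d\ge2$ we prove that the minimal time has exact order $\log\log N$, so that the minimal Lipschitz constant is $(\log N)^{\Theta(1)}$. Divergence of Lipschitz constants is thus unavoidable even without an obstruction at the level of laws, but it is slow enough to cost only logarithmic factors in (1).

We borrow several ideas. The lower bound uses quantitative differentiation in the spirit of Dorronsoro [16]. The upper bound is a back-and-forth construction modeled on the closure and extension arguments of Shelah and Spencer [17], with a second moment estimate for a spread measure as in [18]. Its last step adapts Klee's extension by two shears [19]. Related coordinatewise constructions appear in [3] and [20, §14.2].

*Notation.* Throughout, $d\ge2$ and $n=\log N$. We write $Q=[0,1]^d$, $\mathcal U$ for the uniform measure on $Q$, $x^{(i)}$ for coordinates, and $|\cdot|$ for cardinality or volume. An event holds *with high probability* (whp) if its probability tends to $1$ as $N\to\infty$. All estimates are for large $N$. Constants $c,C>0$ may change from line to line and never depend on $N$. In Section 4 and its proofs they depend only on $d$.

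## 2. Setup and main results

Let $\Phi_t^f$ be the flow of a globally Lipschitz field $f$. Following [1], set

$$\mathcal A_r=\Big\{\Phi_{t_m}^{f_m}\circ\dots\circ\Phi_{t_1}^{f_1}:\ t_j>0,\ \sum_j t_j\operatorname{Lip}(f_j)\le r\Big\}.$$

The budget $r$ is the elapsed time once the fields are normalized to be $1$-Lipschitz. Let $\mathcal A_r^0$ be defined in the same way with divergence-free fields. Both sets are invariant under inversion and under conjugation by similarities. Budgets add under composition, and the maps in $\mathcal A_r$ are $e^r$-bi-Lipschitz.

We consider the class of laws

$$\mathcal M=\{\Psi_\#\mathcal U:\ \Psi\in\mathcal A_r,\ r<\infty\}.$$

It contains every law on a box with a positive Lipschitz density (Lemma A.3). From now on, $X_i\sim\mu_{\rm B}$ and $Y_i\sim\mu_\star$ are all independent.

**Definition 2.1** (Interpolation costs). Set

$$T_N=\inf\{r:\ \Phi(X)=Y\text{ for some }\Phi\in\mathcal A_r\},\qquad L_N=\inf\{\operatorname{Lip}(G):\ G:\mathbb R^d\to\mathbb R^d,\ G(X)=Y\}.$$

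We write $T_N^0$ for the first infimum with $\mathcal A_r^0$ in place of $\mathcal A_r$. We write $T_N^{\rm lab}$ when $\Phi(X_i)=Y_i$ is required for every $i$.

**Theorem 2.2.** *There is $C=C(d)$ with the following property. Let $\mu_{\rm B},\mu_\star\in\mathcal M$ and $\gamma<1/(2d)$. Then whp*

$$\gamma\log\log N\le\log L_N\le T_N\le C\log\log N .$$

*Moreover, whp there is $\Phi\in\mathcal A_{C\log\log N}$ such that*

$$\Phi(X)=Y\qquad\text{and}\qquad|\Phi_\#\mu_{\rm B}-\mu_\star|_{\sf TV}\le N^{-1/d}(\log N)^C.\tag{2}$$

Prescribing the pairing raises the time exponentially, and so does a volume obstruction.

**Corollary 2.3.** *The following hold whp.*

1. *If $\mu_{\rm B},\mu_\star\in\mathcal M$, then $T_N^{\rm lab}\asymp\log N$.*
2. *Let $\mu_{\rm B},\mu_\star$ be uniform on two boxes. Then $T_N^0\asymp\log\log N$ if the boxes have equal volume, and $T_N^0\asymp\log N$ otherwise.*

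The theorem also applies to restricted architectures. We say that $G$ maps a finite set $Z$ onto $Z'$ *up to error $\zeta$* if $\max_z\|G(z)-\pi(z)\|\le\zeta$ for some bijection $\pi:Z\to Z'$. Let $\mathcal A_{\mathcal F}$ be the set of finite compositions of flows of a control family $\mathcal F$. The family *has profile $\Lambda$* [1, Def. 3.6] if the following holds. For all $r$, $\Psi\in\mathcal A_r$, finite $Z$ and $\zeta>0$, some $\Phi\in\mathcal A_{\mathcal F}$ with $\operatorname{Lip}(\Phi)\le\Lambda(r)$ maps $Z$ onto $\Psi(Z)$ up to error $\zeta$. Radial bump fields are an example [1, Ex. 3.9].

**Corollary 2.4.** *Let $\mathcal F$ have a profile, let $\mu_{\rm B},\mu_\star\in\mathcal M$, and fix $\delta>0$ and $\gamma<1/(2d)$. Then whp, for every $0<\zeta\le N^{-1/d-\delta}$, the infimum of $\operatorname{Lip}(\Phi)$ over the $\Phi\in\mathcal A_{\mathcal F}$ that map $X$ onto $Y$ up to error $\zeta$ lies between $(\log N)^\gamma$ and $(\log N)^C$. Every such $\Phi$ within a factor $2$ of the infimum satisfies*

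$$W_p(\Phi_\#\mu_{\rm B},\mu_\star)\le N^{-1/d}(\log N)^{C}\qquad\text{for all }p\in[1,\infty].$$

**Corollary 2.5.** *Let $\mu_{\rm B}$ be the standard Gaussian, $\mu_\star\in\mathcal M$ and $\gamma<1/(2d)$. Then whp $L_N\ge(\log N)^\gamma$, and some $\Phi\in\bigcup_r\mathcal A_r$ with $\operatorname{Lip}(\Phi)\le(\log N)^C$ satisfies (2).*

Sections 3 and 4 present the two halves of Theorem 2.2, and Section 5 discusses their scope. The proofs occupy Appendices A–D.

## 3. Lower bound

The lower bound needs neither invertibility nor exact interpolation.

**Theorem 3.1.** *Suppose that $\mu_{\rm B}$ dominates a positive multiple of Lebesgue measure on some cube and that $\mu_\star$ has a bounded density. Fix $\delta>0$ and $\gamma<1/(2d)$. Then whp no map $G:\mathbb R^d\to\mathbb R^d$ with $\operatorname{Lip}(G)\le(\log N)^\gamma$ maps $X$ onto $Y$ up to error $N^{-1/d-\delta}$.*

An $L$-Lipschitz interpolant sends the pairs of $X$ at distance at most $\rho$ to pairs of $Y$ at distance at most $L\rho$. These two families of pairs are independent. The map therefore cannot be nearly affine at the scale at which such pairs are spaced. Varying $\rho$ produces this effect at a growing number of scales, which the next lemma forbids.

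Fix $0<\delta<1/d$ and put $\kappa=\lceil n\rceil$. Let $\mathcal H$ be the set of numbers $\kappa^{-2j}$, $j\in\mathbb N$, in $[N^{-1/d+\delta/2},N^{-1/d+\delta}]$. Then $|\mathcal H|\asymp n/\log n$. For $h\in\mathcal H$, divide $Q$ into cubes of side $h$, called *$h$-cubes*.

**Lemma 3.2.** *Let $p>d$, let $G$ be $L$-Lipschitz, and put $\beta=L(\log n/n)^{1/p}$. There is $h\in\mathcal H$ such that, on each of at least three quarters of the $h$-cubes, $G$ is uniformly within $C\beta h$ of a $CL$-Lipschitz affine map. Here $C=C(d,p,\delta)$.*

## 4. Upper bound

**Theorem 4.1.** *If $\mu_{\rm B}=\mu_\star=\mathcal U$, then whp some $\Phi\in\mathcal A^0_{C\log\log N}$ satisfies (2).*

We rescale the cube to $Q_R=[0,R]^d$ with $R=N^{1/d}$, so that the samples have unit intensity.

The construction rests on the following heuristic. Pairs of $X$ at distance $r\ll1$ are spaced about $1/r$ apart. If we allow them to be stretched by a factor $\Gamma$, their possible partners in $Y$ are spaced only $1/(\Gamma r)$ apart. Each pair can then reach a partner by a deformation of relative size $1/\Gamma$ at scale $1/r$. For polylogarithmic $\Gamma$, these deformations are summable over all scales.

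The proof must also handle clusters of clusters, the boundary, and the clusters of $Y$. It has four steps.

- **(S1) Knots.** Identify the clusters that must be matched at each scale, and show that they are rare.
- **(S2) Copies.** Show that any cluster has a stretched copy nearby in the other sample, unless it should have been matched at a coarser scale.
- **(S3) Matching.** Match from coarse to fine scales, alternating between the samples, with an incompressible flow of bounded budget.
- **(S4) Realization.** Carry out the remaining polylogarithmic displacements in time $C\log n$.

We fix the parameters

$$\varepsilon=n^{-5},\quad W=n^{12},\quad\eta=n^{-15},\quad\theta=W^{-3d},\quad\Gamma=n^{170},\quad D=n^3\Gamma,\quad\tau=N^{-2}.$$

The *scales* are the numbers $s_j=RW^{-j}$, $j\ge0$, that are at least $1/N$. There are at most $n$ of them. A scale is *even* or *odd* according to the parity of $j$.

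### 4.1 Knots

For $x\in Q_R$ and $r>0$, set

$$t_i(x)=\min\{x^{(i)},R-x^{(i)}\},\qquad V(x,r)=\prod_{i=1}^d\min\{r,t_i(x)\}.$$

For distinct points $x_1,\dots,x_k$, define

$$F_s(x_1,\dots,x_k)=\prod_{j=1}^kV(x_j,r_j),\qquad r_j=\min\big(\{s\}\cup\{\|x_j-x_l\|:l<j\}\big).\tag{3}$$

This measures how freely the points can be moved by deformations of $Q_R$ at scales up to $s$. A finite set is *regular* if its mutual distances, and all values of the $t_i$ on it, are at least $\tau$.

**Definition 4.2** (Knots and chains). For a scale $s$, an *$s$-knot* is a regular set of $k$ points, $1\le k\le n$, which has diameter at most $s$ and admits an enumeration with $F_s<\theta^k$. A *chain* is a sequence of disjoint sets $S_1,\dots,S_q$, where $S_l$ is a $\sigma_l$-knot for some scale $\sigma_l$, and $\operatorname{dist}(S_l,S_1\cup\dots\cup S_{l-1})\le\sigma_l$ for $l\ge2$.

**Lemma 4.3.** *Whp, both samples have the following properties.*

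- **(K0)** *The sample is regular.*
- **(K1)** *For every scale $s$, it contains no $s$-knot within distance $W^2s$ of a corner of $Q_R$. In particular, it contains no $s_0$-knot and no $s_1$-knot.*
- **(K2)** *Every chain contained in it has at most $n$ points.*

### 4.2 Copies

**Definition 4.4** (Patterns and copies). Let $s\in[WD,s_2]$ be a scale. An *$s$-pattern* is a nonempty set $Z\subset Q_R\cap N^{-5}\mathbb Z^d$ such that:

- $|Z|\le n$ and $\operatorname{diam}Z\le5ns$;
- its mutual distances, and all values of the $t_i$ on it, are at least $\tau/3$;
- some coordinate $i_0$ satisfies $t_{i_0}\ge s$ on $Z$;
- $F_s(z_1,\dots,z_k)\ge\theta^{2k}$ for every sequence of distinct points of $Z$.

A *copy* of $Z$ in $Y$ is a map $y:Z\to Y$ with the following properties.

- **(C1)** There is $u:Z\to\mathbb R^d$ with $\operatorname{Lip}(u)\le\varepsilon$, $\|u\|\le\varepsilon s$ and $|u^{(i)}|\le\varepsilon t_i$ for all $i$, such that $\|y(z)-z-u(z)\|\le D$ on $Z$.
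- **(C2)** $\min\{1,\|z-z'\|\}\le\|y(z)-y(z')\|\le D\|z-z'\|$ for all $z,z'\in Z$.
- **(C3)** For every scale $\sigma<s$, no $\sigma$-knot in $Y\setminus y(Z)$ is within distance $\sigma$ of $y(Z)$.

**Proposition 4.5.** *Whp, for every scale $s\in[WD,s_2]$, every $s$-pattern has a copy in $Y$ and a copy in $X$.*

Since the statement covers all patterns at once, we may apply it to patterns that depend on both samples.

### 4.3 Matching and realization

Call a bijection $g:E\to E'$ between finite subsets of $\mathbb R^d$ *$K$-tame* if it is $K$-bi-Lipschitz, it moves each point by at most $K$, and neither set has more than $K$ points in a ball of radius $1$.

**Proposition 4.6.** *Whp there are $H\in\mathcal A_1^0$ and an $n^C$-tame bijection $H(X)\to Y$.*

Knots of $X$ are treated at even scales and knots of $Y$ at odd scales. When a cluster of one sample is placed, the remaining knots of the other sample are then much smaller than the region available to it, and (C3) avoids them.

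**Proposition 4.7.** *For $K\ge2$, every $K$-tame bijection is the restriction of a map in $\mathcal A^0_{C\log K}$.*

The cost is logarithmic because a shear of slope $K$ is conjugate to a shear of slope $1$ by a linear flow with budget $O(\log K)$.

## 5. Discussion

### 5.1 What Lipschitz growth reveals

By Theorem 3.1, diverging Lipschitz constants on independent samples are not evidence that a target law is out of reach. The information lies in the rate. For families with a profile, the optimal rate is polylogarithmic. When the target is not in the Wasserstein closure of the attainable laws, (1) forces a rate of at least $N^{1/d-o(1)}$. Corollary 2.3(2) exhibits both regimes for incompressible flows, and its second case is the setting of the experiment in [1, Fig. 2].

The assumption $d\ge2$ is necessary. On the line, flows preserve order, so the smallest gap of $X$ is sent to an independent gap of $Y$. This gives $T_N\ge c\log N$.

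### 5.2 Limitations and open problems

We determine the order of $T_N$ but not its leading constant. We do not know whether $L_N=(\log N)^{1/(2d)+o(1)}$. The upper bound is asymptotic, with large constants, and we do not optimize the number of switches or the complexity of the fields. For a Gaussian base we bound the Lipschitz constant of the flow, not its time. Upper bounds for targets with unbounded support remain open.

## Appendix A. Preliminary results

**Lemma A.1.** *There is $C_0=C_0(d)$ with the following property. Let $Z\subset\mathbb R^d$ have at most $k$ points, and let $s>0$ and $0<\alpha\le1/(C_0k)$. Let $u:Z\to\mathbb R^d$ satisfy $\operatorname{Lip}(u)\le\alpha$ and $\|u\|\le\alpha s$. Then $\mathrm{Id}+u$ extends to a map in $\mathcal A^0_{C_0k^3\alpha}$ generated by smooth fields supported in the $s$-neighborhood of $Z$.*

*If also $Z\subset Q_R$, $R\ge C_0ks$ and $|u^{(i)}|\le\alpha t_i$ for all $i$, the fields can be chosen tangent to the hyperplanes bounding $Q_R$.*

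*Proof.* For $\ell\in\{s,s/2,s/4,\dots\}$, an $\ell$-cluster is a component of the graph joining points of $Z$ at distance at most $\ell$. Its diameter is at most $k\ell$. In the setting of the second assertion, call coordinate $i$ *frozen* for an $\ell$-cluster $P$ if $\min_Pt_i\le\ell$. In the first setting, no coordinate is frozen.

Fix an ordering of $Z$. On each $\ell$-cluster, let $u_\ell$ be the value of $u$ at its first point, with the frozen coordinates replaced by zero. Put $u_{2s}=0$. Then $\|u_\ell-u\|\le Ck\alpha\ell$, and $u_\ell=u$ for small $\ell$.

As $\ell$ decreases, clusters can only split and coordinates can only cease to be frozen. Hence $u_\ell\ne u_{2\ell}$ for at most $(d+1)k$ values of $\ell$. For each of these, it suffices to move the points $z+u_{2\ell}(z)$ to $z+u_\ell(z)$ in unit time by a suitable $Ck^2\alpha$-Lipschitz field.

Let $P$ be an $\ell$-cluster and $\hat P=(\mathrm{Id}+u)(P)$. The vector $a=u_\ell-u_{2\ell}$ is constant on $P$, its frozen coordinates vanish, and $\|a\|\le Ck\alpha\ell$. Choose a smooth $\chi$ equal to $1$ on the $\ell/8$-neighborhood of $\hat P$ and supported in its $\ell/4$-neighborhood, with $\|\nabla^m\chi\|\le C\ell^{-m}$ for $m\le2$. Choose a point $o$ within $Ck\ell$ of $\hat P$ that lies on the nearby bounding hyperplane of each frozen coordinate. With $\xi=x-o$, define

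$$w^{(i)}=\frac1{d-1}\sum_{j=1}^d\partial_j\Big(\chi\cdot\big(a^{(i)}\xi^{(j)}-a^{(j)}\xi^{(i)}\big)\Big).$$

By antisymmetry, $w$ is divergence-free. It is $Ck^2\alpha$-Lipschitz and equals $a$ on the $\ell/8$-neighborhood of $\hat P$. For large $C_0$, this neighborhood contains the segments to be traveled.

If $i$ is frozen, then $w^{(i)}=-\xi^{(i)}\,a\cdot\nabla\chi/(d-1)$ vanishes on the nearby hyperplane. The support of $w$ misses the other bounding hyperplanes. Finally, the fields of different clusters have disjoint supports, so their sum is the required field. ∎

We will run several such flows at once when their supports are disjoint. After normalizing all fields to be $1$-Lipschitz, the combined budget is the maximum of the individual budgets.

The next result is due to Leighton and Shor [7] for $d=2$ and to Shor and Yukich [8] for $d\ge3$. In this form it follows from [9, Thm. 1.1].

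**Lemma A.2.** *The empirical measure $\mathcal U^N$ of $N$ independent uniform points of $Q$ satisfies $W_\infty(\mathcal U^N,\mathcal U)\le CN^{-1/d}(\log N)^{3/4}$ whp.*

Write $\Omega^{+r}$ for the closed $r$-neighborhood of $\Omega$ in $Q_R$. For a uniform sample $X$ of $Q_R$, the lemma gives, whp and for all Borel $\Omega\subset Q_R$,

$$|X\cap\Omega|\le|\Omega^{+n}|,\qquad|\Omega|\le|X\cap\Omega^{+n}|.\tag{4}$$

In particular, every point of $Q_R$ is within distance $n$ of $X$.

**Lemma A.3.** *Every law on a closed box with a positive Lipschitz density belongs to $\mathcal M$.*

*Proof.* After an affine flow, the box is $Q$. For $i=d,d-1,\dots,1$, let $q$ be the conditional density of $x^{(i)}$ given the preceding coordinates. Extend $q$ to a Lipschitz function on $\mathbb R^i$ that is bounded away from zero and equals $1$ for $x^{(i)}\ge3$. By adding a nonnegative multiple of a tent function on $[1,3]$, with coefficient depending on the preceding coordinates, arrange that $\int_1^3q\,dx^{(i)}$ is a constant $b$.

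The flow of $e_i/q$ at time $1+b$ sends $x^{(i)}\in[0,1]$ to $3+\int_0^{x^{(i)}}q$. After translating back, we have replaced $x^{(i)}$ by its conditional distribution function. The composition of these $d$ maps pushes the law to $\mathcal U$, and we take its inverse. ∎

## Appendix B. Proofs of Section 3 (lower bound)

*Proof of Lemma 3.2.* After subtracting a constant and applying a cutoff outside $Q$, we may assume that $G$ is $CL$-Lipschitz and supported in $[-1,2]^d$. Let $G_t$ be its convolution with the Gaussian of standard deviation $t$. By Plancherel's theorem,

$$\|\nabla G_t-\nabla G_{t'}\|_2^2\le\|\nabla G_t\|_2^2-\|\nabla G_{t'}\|_2^2\qquad(t<t').$$

The intervals $[h/\kappa,\kappa h]$, $h\in\mathcal H$, have disjoint interiors. So for some $h\in\mathcal H$, the map $F=G_{h/\kappa}-G_{\kappa h}$ satisfies $\|\nabla F\|_2^2\le CL^2\log n/n$. Since $\|\nabla F\|_\infty\le CL$ and $p>2$, we get $\|\nabla F\|_p^p\le C\beta^p$.

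By Markov's inequality, the mean of $\|\nabla F\|^p$ is at most $C\beta^p$ on three quarters of the $h$-cubes. On each of them, Morrey's inequality bounds the oscillation of $F$ by $C\beta h$.

Finally, $\|G-G_{h/\kappa}\|_\infty\le CLh/\kappa$. Since $\|\nabla^2G_{\kappa h}\|_\infty\le CL/(\kappa h)$, the map $G_{\kappa h}$ is within $CLh/\kappa$ of its linearization on each cube. As $L/\kappa\le\beta$, the lemma follows. ∎

*Proof of Theorem 3.1.* Increasing $\gamma$ and decreasing $\delta$ if necessary, we may assume that $\gamma>0$, $\delta<1/d$, and the cube is $Q$. Put $L=n^\gamma$ and choose $p>d$ with $2\gamma<1/p$. Then $\beta L\le n^{-c_1}$ for some $c_1>0$. We will fix a large integer $k$, and then a large $\lambda\ge1$.

**Step 1: close pairs.** For $h\in\mathcal H$, define $\rho$ by $N^2\rho^dh^d=\lambda$. Then

$$N^{-1/d-\delta}\le\rho\le\lambda^{1/d}N^{-1/d-\delta/2}\le\beta h .$$

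Call an $h$-cube *rich* if it contains $k$ disjoint pairs of points of $X$, each at distance at most $\rho$.

Whp, $X$ contains a Poisson process of intensity $cN$ on $Q$. An $h$-cube contains at least $c(h/\rho)^d$ disjoint subcubes of diameter $\rho$. Each receives two Poisson points with probability at least $c(N\rho^d)^2$, independently, so the number that do is binomial with mean at least $c\lambda$. For large $\lambda$ this number is at least $k$ with probability at least $0.9$, independently for different $h$-cubes. By Chebyshev's inequality and $\sum_{h\in\mathcal H}h^d\to0$, whp three quarters of the $h$-cubes are rich for every $h\in\mathcal H$.

Condition on such an $X$, and fix $k$ pairs in each rich cube.

**Step 2: encoding.** Suppose that an $L$-Lipschitz $G$ maps $X$ onto $Y$ up to error $N^{-1/d-\delta}$. Whp a positive fraction of $X$ lies in $Q$, and all but $o(N)$ points of $Y$ have norm at most $N$. We may therefore assume $\|G\|\le2N$ on $Q$.

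Take $h$ from Lemma 3.2 and put $m=h^{-d}$. Record the following data:

- a set of $\lceil m/2\rceil$ rich cubes on which the affine approximation holds;
- the values of $G$ at the centers of all $h$-cubes, rounded to $\beta h\mathbb Z^d$;
- the linear parts of the approximations on the selected cubes, with entries rounded to $\beta\mathbb Z$.

Values at adjacent centers differ by at most $Lh$. For given $h$, the number of possible records is thus at most

$$2^mN^C(CL/\beta)^{(d+d^2)m}\le n^{C_1m},$$

where $C_1$ does not depend on $k$ or $\lambda$. The record determines $G$ on each selected cube up to an error $C\beta h$.

**Step 3: the union bound.** Fix a record. Each chosen pair in a selected cube has two partners $y,y'\in Y$. The point $y$ lies in a ball of radius $C\beta h$ determined by $X$ and the record, and $\|y-y'\|\le3L\rho$. All these partners are distinct. Since $\mu_\star$ has a bounded density, the probability that $Y$ contains such points is at most

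$$\big(CN^2(\beta h)^d(L\rho)^d\big)^{k\lceil m/2\rceil}=\big(C\lambda(\beta L)^d\big)^{k\lceil m/2\rceil}\le n^{-c_1km/2}.$$

Choose $k\ge4C_1/c_1$. The sum over all records and all $h\in\mathcal H$ then tends to zero. ∎

## Appendix C. Proofs of Section 4 (upper bound)

### C.1 Proofs of Subsection 4.1

*Proof of Lemma 4.3.* We first show that, for every point $z$, scale $s$ and $k\le n$,

$$\big|\{(x_1,\dots,x_k):\ F_s<\theta^k,\ \{x_1,\dots,x_k\}\text{ is an $s$-knot within $W^2s$ of }z\}\big|\le n^{-10k}.\tag{5}$$

All integrals below are restricted to $t_i\ge\tau$. Using $1/\min\{r,t\}\le1/r+1/t$ in each coordinate, we have

$$\int_{\|x-z\|\le\lambda r}\frac{dx}{V(x,r)}\le(2\lambda+Cn)^d.$$

Summing over $Cn$ dyadic shells gives

$$\int_{\|x-z\|\ge\tau}\frac{dx}{V(x,\|x-z\|)}\le Cn^{d+1}.$$

The volume in (5) is at most $\theta^k\int1/F_s$, and we integrate from $x_k$ down to $x_1$. Each $x_j$ with $j\ge2$ contributes at most $Cn^{d+2}$, after summing over its nearest predecessor. The point $x_1$ contributes at most $CW^{2d}$. The volume is therefore at most $(CW^{2d}\theta)^k\le n^{-10k}$.

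For a sample, and also for a Poisson process of unit intensity, the expected number of tuples of distinct points in a given set is at most the volume of that set. This proves (K0). It also bounds the probability that (K1) fails by $2^dn\sum_{k\ge1}n^{-10k}\to0$.

If (K2) fails, an initial segment of some chain has $m\in(n,2n]$ points. There are at most $2^m$ choices for the sizes $k_1,\dots,k_q$ of its knots. Covering $Q_R$ by balls of radius $1/N$, we see from (5) that the first knot contributes a volume at most $N^Cn^{-10k_1}$. Each later knot contributes at most $2n^2\cdot n^{-10k_l}\le n^{-7k_l}$, after choosing its scale and a nearby earlier point. The failure probability is thus at most $N^C\sum_{m>n}(2n^{-7})^m\to0$. ∎

### C.2 Proofs of Subsection 4.2

*Proof of Proposition 4.5.* Replace $Y$ by a Poisson process of unit intensity on $Q_R$. Conditioning on $|Y|=N$ multiplies failure probabilities by at most $C\sqrt N$, and there are at most $e^{Cn^2}$ patterns. It therefore suffices to show that a fixed $s$-pattern $Z$ has no copy with probability at most $2^{-n^3}$.

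**Step 1: a random deformation.** Let $\ell$ range over the at most $Cn$ integer powers of $2$ in $[\tau/6,s]$. Put $\phi_{z,\ell}(x)=(\ell-\|x-z\|)_+$. With independent coefficients uniform on $[-1,1]$, define

$$v^{(i)}=\eta\sum_{z\in Z}\ \sum_{\ell\le t_i(z)}\xi_{z,\ell,i}\,\phi_{z,\ell},\qquad U^{(i)}=\Gamma\sum_{z\in Z}\ \sum_{\ell\le1}\xi'_{z,\ell,i}\,\phi_{z,\ell}.$$

Then

$$\operatorname{Lip}(v)\le Cn^2\eta,\quad\|v\|\le Cn\eta s,\quad\operatorname{Lip}(U)\le Cn^2\Gamma,\quad|U^{(i)}|\le2n\Gamma.$$

Since $v^{(i)}$ vanishes where $t_i=0$, we also have $|v^{(i)}|\le Cn^2\eta\,t_i$.

Let $b$ have entries $\pm2n\Gamma$, with signs pointing from a fixed point of $Z$ toward the center of $Q_R$. For $h\in[0,\varepsilon s/2]$, set

$$u=he_{i_0}+v,\qquad y_h(z)=z+u(z)+U(z)+b .$$

The map $y_h$ always satisfies (C1) and the upper bound in (C2). It takes values in $Q_R$: indeed $z+u(z)\in Q_R$, and each coordinate of $U+b$ moves this point by at most $4n\Gamma$ toward a face at distance at least $R/3$.

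The lower bound in (C2) fails with probability at most $2n^2/\Gamma$. To see this for a pair $z,z'$, take the largest $\ell\le\min\{1,\|z-z'\|\}$. The coefficient $\xi'_{z,\ell,1}$ does not affect $y_h(z')$, and it moves $y_h^{(1)}(z)$ uniformly over an interval of length at least $\Gamma\min\{1,\|z-z'\|\}$.

**Step 2: all marginals are spread out.** We claim that, for every nonempty $S\subset Z$, the restriction $y_h|_S$ has a density $f_S$ with

$$f_S\le n^{-3|S|}.\tag{6}$$

Enumerate $S$ as $z_1,\dots,z_k$ and define $r_j$ by (3). For each $j$, select $d$ coefficients in one of two ways:

- (a) for each $i$, the coefficient $\xi_{z_j,\ell,i}$ with the largest $\ell\le\min\{r_j,t_i(z_j)\}$;
- (b) for each $i$, the coefficient $\xi'_{z_j,\ell,i}$ with the largest $\ell\le\min\{r_j,1\}$.

These coefficients do not affect $y_h(z_l)$ for $l<j$. Conditionally on the unselected coefficients, $y_h|_S$ is therefore a triangular affine image of a uniform vector. Its density is at most $\prod_j1/a_j$, where $a_j=\eta^dV(z_j,r_j)$ in case (a) and $a_j=\Gamma^d\min\{r_j,1\}^d$ in case (b).

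Let $S'$ consist of the points of $S$ within distance $1$ of another point of $S$. Enumerate $S'$ first, exploring one component of this proximity graph after another. Then at least half of its points have $r_j\le1$. Use (b) for these, which gives $a_j\ge\Gamma^dV(z_j,r_j)$, and use (a) for the rest of $S'$. Since $Z$ is a pattern,

$$\prod_{z_j\in S'}a_j\ge\big((\Gamma\eta)^{d/2}\theta^2\big)^{|S'|}\ge n^{3|S'|}.$$

The points of $S\setminus S'$ have $r_j\ge1$, and (b) gives $a_j=\Gamma^d\ge n^3$. This proves (6).

**Step 3: the second moment.** Fix $h$, and choose the density $f_Z$ to vanish outside the range of the random map $y_h$. Let $\Sigma$ be the sum of $f_Z(y)$ over all injections $y:Z\to Y$. Let $\Sigma'$ be the same sum restricted to injections satisfying (C2) and (C3). If $\Sigma'>0$, then $Z$ has a copy.

The multivariate Mecke formula [21, Thm. 4.4] states that

$$\mathbb E\sum_y\varphi(y,Y\setminus y(Z))=\int\mathbb E\,\varphi(y,Y)\,dy\qquad\text{for }\varphi\ge0.$$

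With Step 1 and (5), it gives

$$\mathbb E\Sigma'\ge1-2n^2/\Gamma-n^2\sum_{k\ge1}n^{-10k}=1-o(1).$$

To compute $\mathbb E\Sigma^2$, classify pairs of injections by their overlap, which is a bijection $\iota$ from a subset $S\subset Z$ to another subset of $Z$. By (6),

$$\mathbb E\Sigma^2=\sum_{S,\iota}\int f_S(w)\,f_{\iota(S)}(w\circ\iota^{-1})\,dw\le\sum_{k\ge0}\frac{n^{2k}}{k!}\,n^{-3k}=e^{1/n}.$$

The Cauchy–Schwarz inequality now gives $\mathbb P(\Sigma'>0)\ge(\mathbb E\Sigma')^2/\mathbb E\Sigma^2\ge1/2$.

**Step 4: independent trials.** We have $\|y_h(z)-z-he_{i_0}\|\le2s/W$, and the knots in (C3) have scale at most $s/W$. So $\Sigma'$ depends only on the points of $Y$ within $4s/W$ of $Z+he_{i_0}$.

For given $h$, the values $h'$ whose neighborhoods meet this one form a set of length at most $16n^2s/W$. We can therefore choose at least $\varepsilon W/(32n^2)\ge n^3$ values of $h$ with disjoint neighborhoods. The corresponding trials are independent, and all fail with probability at most $2^{-n^3}$. ∎

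### C.3 Proofs of Subsection 4.3

*Proof of Proposition 4.6.* Assume the conclusions of Lemma 4.3, Proposition 4.5 and Lemma A.2 for both samples. The rest of the proof is deterministic.

We construct sets $A\subset X$ and $B\subset Y$, a bijection $\pi:A\to B$ and a flow map $H$. We do so in rounds $j=2,\dots,J$, where $s_J$ is the smallest scale that is at least $WD$. Before round $j$, the following will hold.

- **(I1)** $H$ is generated by divergence-free fields tangent to the hyperplanes bounding $Q_R$, with budget at most $10C_0n^3\varepsilon j$.
- **(I2)** For all $a\in A$, $\|H(a)-\pi(a)\|\le3D$ and $\|a-H^{-1}(\pi(a))\|\le3D$.
- **(I3)** For even $i$, every $s_i$-knot in $X\setminus A$ has $i\ge j$ and is at distance greater than $s_i$ from $A$. The same holds for odd $i$, with $Y$ and $B$ in place of $X$ and $A$.
- **(I4)** $A$ is partitioned into blocks of at most $n$ points, on each of which $\pi$ is $24D$-bi-Lipschitz. Distinct blocks are at least $WD/5$ apart, and so are their images.

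We start with $A=B=\emptyset$ and $H=\mathrm{Id}$, so that (I3) follows from (K1). The conditions are symmetric under exchanging $(X,A,\pi,H)$ with $(Y,B,\pi^{-1},H^{-1})$ and switching parities. We therefore describe only an even round, and write $s=s_j$.

The budget in (I1) is $O(1/n)$, and a tangent field $w$ satisfies $|w^{(i)}|\le\operatorname{Lip}(w)\,t_i$. Hence $H$ preserves $Q_R$, and it changes distances and the functions $t_i$ by factors of at most $2$.

**Step 1: new blocks.** Start with $A'=A$. If $X\setminus A'$ contains an $s$-knot, let $P$ be this knot. As long as $X\setminus(A'\cup P)$ contains a $\sigma$-knot of even scale within distance $\sigma$ of $P$, add it to $P$. When none is left, declare $P$ a block and add it to $A'$. Repeat until $X\setminus A'$ contains no $s$-knot.

After each block is added, every $\sigma$-knot of even scale in $X\setminus A'$ is still farther than $\sigma$ from $A'$. So (I3) for $X$ holds before round $j+1$.

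Each block $P$ is the union of a chain of knots of scales at most $s$. By (K2), $|P|\le n$ and $\operatorname{diam}P\le2ns$. The $s$-knots of this chain are farther than $s$ from the previous set $A'$. Every other point of $P$ is within $2ns/W^2$ of one of them. Thus the new blocks are at least $s/2$ apart from each other and from $A$.

**Step 2: blocks give patterns.** For $p\in P$, let $z_p$ be a point of $N^{-5}\mathbb Z^d$ nearest to $H(p)$, and let $Z=\{z_p:p\in P\}$. By (K0), the map $p\mapsto z_p$ changes distances and the $t_i$ by factors of at most $5/2$. By (K1) and the bound on $\operatorname{diam}P$, some $t_{i_0}$ is at least $3s$ on $P$.

By (I3), $P$ contains no knot of scale $s_{j-2}=W^2s$. As $\operatorname{diam}P\le W^2s$, every sequence of $k$ distinct points of $P$ has $F_{W^2s}\ge\theta^k$. The corresponding sequence in $Z$ has

$$F_s\ge(3^{-d}W^{-2d}\theta)^k\ge\theta^{2k}.$$

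So $Z$ is an $s$-pattern. Choose a copy $y$ in $Y$, with $u$ as in (C1), and set $\pi(p)=y(z_p)$.

**Step 3: updating the flow.** Apply Lemma A.1 to the displacement $H(p)\mapsto u(z_p)$ on $H(P)$, with $\alpha=10\varepsilon$ and with $s/10$ in place of $s$. The sets $H(P)$ are at least $s/4$ apart from each other and from $H(A)$. We can therefore run these flows simultaneously and obtain a map $\Psi$ with budget at most $10C_0n^3\varepsilon$. Replace $H$ by $H'=\Psi\circ H$, which preserves (I1).

Since $D\le s/W$, the map $\Psi$ fixes every point of $H(A)$ and of $B$. So (I2) persists for old points. New points satisfy $\|H'(p)-\pi(p)\|\le D+1$, which gives both inequalities in (I2).

Each set $\pi(P)$ lies within $\varepsilon s+D+1$ of $H(P)$. These sets are thus at least $s/5$ apart from each other and from $B$. On $P$, the map $\pi$ is $3D$-Lipschitz by (C2). The bound $\|\pi(p)-\pi(p')\|\ge\|p-p'\|/(24D)$ follows from (C2) when $\|p-p'\|\le24D$, and from (I2) otherwise. Hence the extended $\pi$ is injective and (I4) holds.

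Finally, a knot of odd scale $s_i$ in the unmatched part of $Y$ has $i>j$. It is farther than $s_i$ from the old set $B$ by (I3), and from each $\pi(P)$ by (C3). This completes the round.

**Step 4: unmatched points are isolated.** After round $J$, let $s$ be the even one of $s_{J-1}$ and $s_J$, so that $s\le W^3D$. Two points of $X\setminus A$ at distance $r\le1$ do not form an $s$-knot. Therefore $(sr)^d\ge\theta^2$.

Next, let $\sigma$ be the largest even scale with $\sigma^d<\theta$. Each single point of $X\setminus A$ is a $\sigma$-knot, so it is farther than $\sigma\ge\theta^{1/d}W^{-2}$ from $A$.

Thus every point of $X\setminus A$ is at distance at least $n^{-C}$ from all other points of $X$. The same argument applies to $Y\setminus B$.

**Step 5: matching the remaining points.** Put $E=H(X)$. Since $H$ is $2$-Lipschitz and preserves volume on $Q_R$, the set $E$ satisfies (4) with $2n$ in place of $n$. Partition $Q_R$ into congruent cubes of side between $10D$ and $11D$. By (I4), each cube contains at most $n$ points of $H(A)$ and at most $n$ points of $B$.

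We verify Hall's condition for matching each point of $E\setminus H(A)$ to a point of $Y\setminus B$ in the same cube or a touching one. Let $E_0\subset E\setminus H(A)$. Let $\Omega$ be the union of the cubes meeting $E_0$, and let $q$ be the number of other cubes touching $\Omega$. By (4),

$$|Y\cap\Omega^{+3n}|\ge|\Omega^{+2n}|\ge|E\cap\Omega|\ge|E_0|+|H(A)\cap\Omega|.$$

By (I2),

$$|B\cap\Omega^{+3n}|\le|H(A)\cap\Omega|+qn .$$

Again by (4), each of the $q$ touching cubes contains at least $(10D-10n)^d\ge2n$ points of $Y$ outside $\Omega^{+3n}$. At least $n$ of these are not in $B$. So $\Omega$ and the touching cubes together contain at least $|E_0|$ points of $Y\setminus B$.

Hall's theorem now extends $\pi\circ H^{-1}$ to a bijection $g:E\to Y$ that moves points by at most $CD$. On the image of a block, $g$ is $48D$-bi-Lipschitz. For any other pair of points, the distances before and after applying $g$ are both at least $n^{-C}$, by Step 4 and (I4), and they differ by at most $CD$. Finally, (4) bounds the number of points in a unit ball by $Cn^d$. Hence $g$ is $n^C$-tame. ∎

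*Proof of Proposition 4.7.* Let $g:E\to E'$ be $K$-tame. We may assume that $K$ is large. Put $K_1=K^2$ and $\Delta=K_1^6$.

**Step 1: separating a coordinate.** Given $i$, we construct a map in $\mathcal A^0_{1/2}$, moving points by at most $1$, such that the image of $E$ satisfies

$$|x^{(i)}-y^{(i)}|\ge K^{-C_2}\|x-y\|\qquad\text{whenever }\|x-y\|\le\Delta,\tag{7}$$

with $C_2=C_2(d)$.

Consider the balls of radius $(\sqrt d+3)\Delta$ that are centered on $\Delta\mathbb Z^d$ and meet $E$. Divide them into $q=q(d)$ classes, within each of which the doubled balls are disjoint. As long as points have moved by at most $1$, each ball contains at most $k=CK\Delta^d$ of them.

At stage $l=1,\dots,q$, we rotate each ball of class $l$ about its center $z$ by an angle at most $\alpha_l=k^{-4l}$. We use a field $\chi(\|x-z\|)\,O(x-z)$, where $O$ is antisymmetric and $\chi$ cuts off within the doubled ball. This field is divergence-free and $C\alpha_l$-Lipschitz. The total displacement over all stages is at most $C\alpha_1\Delta\le1$.

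For a unit vector $e$, the proportion of unit vectors $\omega$ within angle $\alpha_l$ of $e_i$ that satisfy $|\omega\cdot e|<\alpha_lk^{-3}$ is at most $Ck^{-3}$. The points in a ball determine at most $k^2$ directions, so some $\omega$ avoids this for all of them. We rotate $\omega$ to $e_i$.

Later stages change each direction by at most $C\alpha_{l+1}\le\alpha_lk^{-3}/2$. Any pair at final distance at most $\Delta$ stays inside one of the balls throughout. This proves (7).

Apply this construction to $E$ with $i=1$ and to $E'$ with $i=2$. The induced bijection is $K_1$-tame, and we keep the names $g,E,E'$.

**Step 2: moving transversally to a separated coordinate.** Suppose that $E$ satisfies (7) and has at most $K_1$ points in each unit ball. Let $u:E\to\mathbb R^d$ satisfy $u^{(i)}=0$, $\|u\|\le2K_1$ and $\operatorname{Lip}(u)\le2K_1$. We claim that $\mathrm{Id}+u$ extends to a map in $\mathcal A^0_{C\log K}$.

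Let $M$ multiply coordinate $i$ by $K^{C_2}\Delta$ and fix the other coordinates. By (7),

$$\|Mx-My\|\ge\Delta\min\{1,\|x-y\|\}\qquad(x,y\in E).$$

Thus $u\circ M^{-1}$ is $4K_1/\Delta$-Lipschitz on $M(E)$.

Put $s=\Delta/(6K_1)$ and join points of $M(E)$ at distance at most $3s$. Each component has at most $K_1$ points. Otherwise, more than $K_1$ points would form a set of diameter at most $\Delta/2$, and their preimages would lie in a unit ball.

Apply Lemma A.1 to $u\circ M^{-1}$ on each component, with $\alpha=12K_1^{-4}$. Running these flows simultaneously gives $\Psi\in\mathcal A_1^0$. Since $Mu=u$, the map $M^{-1}\Psi M$ extends $\mathrm{Id}+u$. Finally, $M$ is a dilation composed with the flow of a traceless diagonal field with budget $C\log K$. Conjugation by the dilation does not change budgets, so the claim follows.

**Step 3: conclusion.** For $x\in E$, put $m(x)=(x^{(1)},g(x)^{(2)},\dots,g(x)^{(d)})$. Step 2 applies to $m$ on $E$ with $i=1$, and to $m\circ g^{-1}$ on $E'$ with $i=2$. The first extension, followed by the inverse of the second, extends $g$. ∎

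*Proof of Theorem 4.1.* Propositions 4.6 and 4.7 give $\Phi\in\mathcal A^0_{C\log n}$ with $\Phi(X)=Y$. This map preserves volume and is $n^C$-Lipschitz. Every point of $Q_R$ is within $n$ of $X$, so $\Phi(Q_R)$ lies within $n^{C+1}$ of $Q_R$. The total variation error is therefore

$$|\Phi(Q_R)\setminus Q_R|/R^d\le Cn^{C+1}/R.$$

Rescaling to $Q$ completes the proof. ∎

## Appendix D. Proofs of Section 2

*Proof of Theorem 2.2.* A law in $\mathcal M$ has a bounded density, which is bounded below on some cube. So Theorem 3.1 gives the lower bound, and $\log L_N\le T_N$ by Grönwall's inequality.

Write $\mu_{\rm B}=(\Psi_0)_\#\mathcal U$ and $\mu_\star=(\Psi_1)_\#\mathcal U$. Apply Theorem 4.1 to $\Psi_0^{-1}(X)$ and $\Psi_1^{-1}(Y)$ to obtain $\Phi'$, and set $\Phi=\Psi_1\circ\Phi'\circ\Psi_0^{-1}$. This adds a constant to the budget and leaves the total variation error unchanged. ∎

*Proof of Corollary 2.3.* In both settings, whp all mutual distances within each sample are at least $N^{-3}$. The map $X_i\mapsto Y_i$ is then $N^4$-tame, and Proposition 4.7 gives the upper bounds $C\log N$.

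(1) The closest pair $X_i,X_j$ is at distance at most $CN^{-1/d}$. Its indices are independent of $Y$, so $\|Y_i-Y_j\|\ge1/n$ whp. Hence $T_N^{\rm lab}\ge c\log N$.

(2) Boxes of equal volume are images of one cube under incompressible affine flows, so Theorems 3.1 and 4.1 apply. For unequal volumes, we may invert the flow and assume that the base box is the larger one. By Lemma A.2, an interpolating $\Phi$ maps it into the neighborhood of the target box of radius $C\operatorname{Lip}(\Phi)\,nN^{-1/d}$. If $\Phi$ preserves volume, this forces $\operatorname{Lip}(\Phi)\ge cN^{1/d}/n$. ∎

*Proof of Corollary 2.4.* The lower bound is Theorem 3.1. For the upper bound, split the flow of Theorem 2.2 into $q\le C\log n$ factors in $\mathcal A_1$. Replace each factor by a $\Lambda(1)$-Lipschitz element of $\mathcal A_{\mathcal F}$ that maps the corresponding intermediate configuration onto the next one up to error $\zeta'$.

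The composition has Lipschitz constant at most $\Lambda(1)^q\le n^C$. It maps $X$ onto $Y$ up to error $q\Lambda(1)^q\zeta'$, which is at most $\zeta$ for small $\zeta'$. The last assertion follows from Lemma A.2 and from (1) with an additional term $\zeta$. ∎

*Proof of Corollary 2.5.* The lower bound is Theorem 3.1. Interpolate the one-dimensional Gaussian distribution function affinely on a finite grid containing all coordinates of all points of $X$, and extend it with slope $1$. This gives an increasing, $1$-Lipschitz, piecewise affine homeomorphism $h$ of $\mathbb R$.

The map $\Psi=(h,\dots,h)$, acting coordinatewise, is a finite composition of flows of affine fields and of fields $b\,(x^{(i)}-a)_+e_i$. It sends $X$ to a uniform sample of $Q$. If the grid is long and fine enough, then $|\Psi_\#\mu_{\rm B}-\mathcal U|_{\sf TV}\le1/N$. Follow $\Psi$ by the flow that Theorem 2.2 provides for the pair $(\mathcal U,\mu_\star)$. ∎
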